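\documentclass[journal,10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Square-root Bound for Linear Scalarization\\ of Deep Random Pareto Fronts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A database can be ranked under $d$ criteria either by peeling off Pareto fronts or by sorting a weighted sum of the criteria. In this paper we ask how many points of the $k$th front minimize some weighted sum over that front. We consider $n$ i.i.d.\ points in any fixed dimension $d\ge2$, whose density satisfies a regularity condition. It suffices that the density lie between two positive constants on a cube or a ball. We prove that the expected number of such points is at most $n^{(d-1)k/(2dk-d+1)}$, up to a power of $\log n$. For the uniform density on a ball, this exponent is attained at every depth $k=n^{o(1)}$. Beyond logarithmic depth the bound is $n^{(d-1)/(2d)}$, the square root of the average size of a front, whether or not the fronts are asymptotically convex. At those depths it also holds for a whole class of uniformly smooth, uniformly increasing scores. For densities between two positive constants on the cube, we show that weighted $\ell_p$ norms begin to reach most of the first $k\le n^{1/d}$ fronts when $p$ is of order $k$, up to logarithmic factors.
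\end{abstract}

\section{Introduction}

Ranking items by several criteria at once is a basic task in information retrieval and machine learning \cite{hsiao2015,hsiao2012,hero2004}. The usual approach is \emph{linear scalarization}, which sorts the items by a weighted sum of the criteria. The alternative is \emph{non-dominated sorting}, which arranges them into Pareto fronts $\F_1,\F_2,\dots$ and returns one front after another. A point of $\F_k$ is called \emph{supported} if some weighted sum ranks it first once the earlier fronts have been removed. All other points of the front are missed, however the weights are tuned.

Hsiao, Calder and Hero \cite{hsiao2015} used Pareto fronts for image retrieval with several queries, each criterion being the dissimilarity to one query. To understand when this improves on scalarization, they modeled the criteria as i.i.d.\ random vectors. They proved that the fronts are asymptotically convex for continuous, positive, separable, log-concave densities on $[0,1]^d$. They regarded the remaining microscopic non-convexities as a minor effect, and concluded that Pareto methods add little for such densities. The underlying question is how much of a front scalarization can reach. Their earlier estimates concern only the first front.

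In this paper we bound the number of supported points at every depth and in every dimension. Let $\Ls_k$ be the set of supported points of $\F_k$ in a sample of size $n$, and put
\begin{equation}\label{eq:alpha}
\alpha_k=\frac{(d-1)k}{2dk-d+1}.
\end{equation}
Our main result (Theorem \ref{thm:main}) is that
\[
\E|\Ls_k|\le n^{\alpha_k}(\log n)^{O(1)}\qquad\text{for all }k\ge1,
\]
provided the density is regular in the sense of Definition \ref{def:regular}. This condition requires no continuity, convexity or independence of the criteria. It holds for every density lying between two positive constants on a cube or a ball, and the theorem extends to nondegenerate finite Gaussian mixtures. For the uniform density on a ball and $k=n^{o(1)}$, we show that $\E|\Ls_k|=n^{\alpha_k+o(1)}$ while $\E|\F_k|=n^{(d-1)/d+o(1)}$ (Theorem \ref{thm:sharp}). Hence none of the exponents $\alpha_k$ can be lowered.

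The first exponent, $\alpha_1=(d-1)/(d+1)$, is the classical one for random convex hulls. As $k$ grows, $\alpha_k$ decreases to $(d-1)/(2d)$. With three criteria, for example, fronts have about $n^{2/3}$ points, and the successive bounds are $n^{1/2},n^{2/5},n^{3/8},\dots$, with limit $n^{1/3}$. So all weight vectors together reach at most about the square root of the size of a typical deep front. For the densities of \cite{hsiao2015}, the supported points of all fronts make up an expected fraction at most $n^{-(d-1)/(2d)}(\log n)^{O(1)}$ of the database, although the limiting fronts are convex.

The key step is to show that a point which wins under some weighted sum can be made to win by a definite margin, at the cost of a logarithmic factor. The depth of a point is the length of the longest chain ending at it. We compare the sample with one in which a single point has been moved from the top of such a chain into a gap lower down. This comparison uses only the monotonicity of the scores. A packing argument then shows that few points can win by such a margin.

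Our results count points and do not measure the loss in score. We also make no claim that the bound is attained when $k$ is a power of $n$.

Section \ref{sec:related} reviews earlier work. Section \ref{sec:setup} defines supported points and regular densities. In Section \ref{sec:main} we prove the main result and its sharpness. Section \ref{sec:retrieval} gives consequences for the order of retrieval and for nonlinear scores.

\section{Related work}\label{sec:related}

\subsection{Pareto fronts and scalarization}

It is classical that weighted sums find only points on the boundary of the convex hull of a front \cite{ehrgott2005}. Hsiao et al.\ \cite{hsiao2012,hsiao2016} quantified this for the first front of a random sample. Their Scalarization Gap Theorem applies to densities that lie between two positive constants on the cube and are continuous at the origin. It places the ratio $\E|\Ls_1|/\E|\F_1|$ asymptotically between $d!/d^d$ and $(3d-1)/(4d-2)$. On that front, scalarization therefore reaches a constant fraction of the points. We show that deep fronts behave differently.

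Deep fronts have mainly been studied through the longest chain problem. A uniform sample from the cube has order $n^{1/d}$ fronts \cite{bollobas1988}, so their average size is of order $n^{(d-1)/d}$. Calder, Esedo\=glu and Hero \cite{calder2014} identified the limiting fronts through a Hamilton--Jacobi equation, and Cook and Calder \cite{cook2022} proved rates of convergence. These results locate a front only to within many point spacings, so they do not decide which points are supported.

Raising the criteria to a large power is a known way to make a smooth front convex \cite{li1996}. Theorem \ref{thm:cube} shows that for a random sample the power must grow with the depth.

\subsection{Random convex hulls}

The convex hull of $n$ uniform points in a ball has order $n^{(d-1)/(d+1)}$ vertices \cite{renyi1963,raynaud1970}. B\'ar\'any \cite{barany2001} proved that the probability $\pi_m$ that $m$ independent uniform points of $[0,1]^d$ are in convex position satisfies
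\begin{equation}\label{eq:barany}
\pi_m\le\big(C_0\,m^{-2/(d-1)}\big)^m,
\end{equation}
where $C_0$ depends only on $d$. For a bounded density, a union bound then gives $\E|\Ls_k|=O(n^{(d-1)/(d+1)})$ at every depth. This is the best general bound that we can extract from earlier work. Its exponent tends to $1$ as $d\to\infty$, whereas ours tends to $1/2$ for deep fronts. We use \eqref{eq:barany} only when $k=O(\log n)$. Layers obtained by peeling convex hulls \cite{calder2020,guo2020} are different objects, since the layers removed here are Pareto fronts.

Several ideas in our proof have older sources. Counting extreme points by deleting one sample point goes back to Efron \cite{efron1965}. Lemma \ref{lem:linear} is an anisotropic form of the packing argument behind the polytope approximations of Dudley \cite{dudley1974} and of Bronshteyn and Ivanov \cite{bronshteyn1975}, and it uses Minty's change of variables \cite{minty1962}. Winning margins of random optimization problems were studied by Beier and V\"ocking \cite{beier2006}. In their setting the objective is random. Here the set being optimized over is a highly dependent function of the sample, and all objectives are treated at once.

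\section{Supported points of a Pareto front}\label{sec:setup}

Throughout, $d\ge2$ and $n\ge3$. We write $x\leqq y$ if $x_l\le y_l$ for all $l$, and $x<y$ if all these inequalities are strict. The box with corners $x\leqq y$ is $[x,y]$. A \emph{$k$-chain} is a sequence $y_1<\dots<y_k$. Its \emph{steps} are the pairs $(y_{i-1},y_i)$, and its \emph{top} is $y_k$. If each side of a box is cut into $m$ equal parts, we call the $m$ sub-boxes along the main diagonal the \emph{diagonal sub-boxes}. One interior point from each of them gives an $m$-chain.

Let $S\subset[0,1]^d$ be a finite set in which no two points share a coordinate. The Pareto front $\F_k(S)$ consists of the minimal points that remain after $\F_1(S),\dots,\F_{k-1}(S)$ are removed. Its points have \emph{depth} $k$. Equivalently, the depth of $x$ is the length of the longest chain in $S$ with top $x$ \cite[Proposition 1]{hsiao2015}. The $i$th point of such a longest chain has depth $i$. Adding or deleting a point changes only the depths of the points above it, and changes them by at most one.

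A \emph{score} is a continuous function $u:[0,1]^d\to\R$ such that $u(x)<u(y)$ whenever $x<y$. Define
\[
m_k(u;S)=\min\{u(x):x\in\F_k(S)\},
\]
with value $+\infty$ if the front is empty. This is also the least value of $u$ at the top of a $k$-chain in $S$. In particular, adding points to $S$ cannot increase it.

Let $X_1,X_2,\dots$ be i.i.d.\ with a Borel density $f$ on $[0,1]^d$ and law $\mu$. Set $\Omega=\{f>0\}$, $\X_n=\{X_1,\dots,X_n\}$ and $\F_k=\F_k(\X_n)$. For a family $\U$ of scores, the set of supported points is
\[
\Ls_k(\U)=\bigcup_{u\in\U}\{x\in\F_k:u(x)=m_k(u;\X_n)\}.
\]
We take $\U$ to be a Borel subset of $C([0,1]^d)$, so that the events below are analytic and hence measurable. For $p\ge1$, let $\W_p$ be the family of scores $\sum_l w_lx_l^p$ with $w\in[0,\infty)^d\setminus\{0\}$. Minimizing these is the same as minimizing weighted $\ell_p$ norms. Linear scalarization is the case $\Ls_k=\Ls_k(\W_1)$.

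\subsection{Regular densities}

Some assumption on $\mu$ is needed, since every point of a sample from a strictly convex decreasing surface is supported. We ask that there be room for more points between any two comparable ones.

\begin{definition}\label{def:regular}
Let $0<\kappa\le1/2$. The density $f$ is \emph{$\kappa$-regular} if $f\le1/\kappa$ and, for all $x<y$ in $\Omega$, there is a box $B\subset[x,y]$ with
\[
\vol(B)\inf_Bf\ \ge\ \kappa\max\{f(x),f(y)\}\vol[x,y].
\]
\end{definition}

\begin{proposition}\label{prop:examples}
(i) Suppose that $f$ lies between two positive constants on $\Omega$. If $\Omega$ is a closed ball, or if $[x,y]\subset\Omega$ for all $x<y$ in $\Omega$, then $f$ is $\kappa$-regular for some $\kappa$.

(ii) If $\log f$ is $K$-Lipschitz on $[0,1]^d$ for the maximum norm, with $K\ge1$, then $f$ is $(eK^d)^{-1}$-regular.
\end{proposition}
\begin{proof}
(i) In the second case take $B=[x,y]$. For a ball with center $o$, let $c=(x+y)/2$. The point $c$ splits $[x,y]$ into $2^d$ equal boxes, and on one of them $(z-c)\cdot(c-o)\le0$. There
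\[
|z-o|^2\le|c-o|^2+\tfrac14|x-y|^2=\tfrac12|x-o|^2+\tfrac12|y-o|^2,
\]
so that box lies in the ball.

(ii) On a cube of side $1/K$ the density varies by a factor of at most $e$, so $f\le eK^d$. To obtain $B$, shrink $[x,y]$ by the factor $1/K$ toward the endpoint at which $f$ is larger.
\end{proof}

Part (i) includes the cube, and also the part of the cube above any decreasing surface, convex or not.

\subsection{Properties of a typical sample}

From now on $f$ is $\kappa$-regular. Let $\Lambda=\kappa^{-1}\log n\ge2$. The letters $c,C$ denote positive constants depending only on $d$, and
\[
a\lesssim b\quad\text{means}\quad a\le\Lambda^Cb.
\]
We use the parameters
\begin{gather*}
H=2d+(24\log n)^d,\qquad J=\lceil5\log_2n\rceil,\\
t_0=30(J+1)^d\Lambda,\qquad R=6Ht_0,\qquad \Gamma=2HJ^2R/\kappa.
\end{gather*}
All of them are $\lesssim1$. If $n<\Gamma$, then $n\lesssim1$ and our upper bounds are trivial. In proving them we may therefore assume that $n\ge\Gamma$.

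The \emph{size} of a pair $x<y$ in $\Omega$ is
\[
v(x,y)=v(y,x)=n\max\{f(x),f(y)\}\vol[x,y].
\]
Sizes are at most $n/\kappa\le n^2$, and regularity gives
\begin{equation}\label{eq:room}
n\mu([x,y])\ge\kappa\,v(x,y).
\end{equation}
Two comparable points of $\X_n$ are \emph{neighbors} if the box they span contains no chain of more than $J$ points of $\X_n$.

\begin{lemma}\label{lem:typical}
For $x\in\Omega$ and $t\ge n^{-10}$,
\begin{equation}\label{eq:hyperbola}
n\mu\{y:\ y\text{ is comparable to }x,\ v(x,y)\le t\}\le Ht.
\end{equation}
Moreover, the following hold on an event $G$ of probability at least $1-n^{-2}$.
\begin{itemize}
\item[(a)] Every point of $\X_n$ has at most $R$ neighbors.
\item[(b)] Every $J$-chain in $\X_n$ has a step of size greater than $1/(2H)$.
\end{itemize}
\end{lemma}
\begin{proof}
On the set in \eqref{eq:hyperbola} we have
\[
nf(y)\le\min\Big\{n^2,\ t\prod_l|y_l-x_l|^{-1}\Big\}.
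\]
The region where $|y_l-x_l|\le n^{-12}$ for some $l$ contributes at most $2dn^{-10}\le2dt$ to the integral. The rest contributes at most $t(24\log n)^d$. This proves \eqref{eq:hyperbola}.

Condition on two sample points $x<y$ with $v(x,y)>t_0$. The box $B$ of Definition \ref{def:regular} has $J+1$ diagonal sub-boxes, each of mass at least $30(\log n)/n$. The other $n-2$ points miss a given one with probability at most $n^{-10}$. So, except with probability $n^{-7}$, every pair of neighbors has size at most $t_0$. Given one sample point, the number of others that form a pair of size at most $t_0$ with it is binomial with mean at most $R/6$. It exceeds $R$ with probability at most $2^{-R}\le n^{-10}$. This gives (a).

By repeated use of \eqref{eq:hyperbola}, the expected number of chains violating (b) is at most $n2^{-(J-1)}\le2n^{-4}$.
\end{proof}

We also record what happens when a point is placed in a gap of a longest chain.

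\begin{lemma}\label{lem:insert}
Let $y_1<\dots<y_m=y$ be a longest chain with top $y$ in $\X_{n-1}$. Suppose that $y_{i-1}<X_n<y_i$, where $i\ge m-J+2$. Then in $\X_n$ the point $X_n$ has depth $i$, the point $y$ has depth $m+1$, and the two are neighbors.
\end{lemma}
\begin{proof}
The sample points below $X_n$ include $y_{i-1}$ and lie below $y_i$, so $X_n$ has depth $i$. The chain to $y$ gains one point, so $y$ has depth $m+1$. A chain in $[X_n,y]$ therefore has at most $m-i+2\le J$ points.
\end{proof}

\section{The square-root bound}\label{sec:main}

Fix $k\ge1$ and let $\delta_k=n^{-\alpha_k/k}$. From \eqref{eq:alpha} we have $n^{-1/k}\le\delta_k\le1$ and
\begin{equation}\label{eq:balance}
n^{\alpha_k}=(n/\delta_k)^{\frac{d-1}{2d}}=(n\delta_k^{k-1})^{\frac{d-1}{d+1}}.
\end{equation}
Set
\[
\delta=\frac{\delta_k}{2H},\qquad \eps=\frac{\kappa^2\delta}{2^d\,\Gamma n}.
\]
Then $\delta\ge n^{-2}$, $1/\eps\lesssim n/\delta_k$ and $\log(2/\eps)\lesssim1$.

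\subsection{Reduction to prominent points}

A \emph{tail} of $x\in\F_k$ consists of the last $\min\{k,J+1\}$ points of a $k$-chain in $\X_n$ with top $x$.

\begin{definition}
Let $\U$ be a family of scores.

A point of $\Ls_k(\U)$ is \emph{crowded} if it has a tail whose steps all have size at most $\delta$. We denote the set of crowded points by $\Cr_k$.

A point $z\in\F_k$ is \emph{prominent} if there are $u\in\U$ and $x\in[0,1]^d$ with
\[
z<x,\qquad\vol[z,x]\ge\eps,\qquad u(x)\le m_k(u;\X_n\setminus\{z\}).
\]
We call $(x,u)$ a \emph{witness}, and denote the set of prominent points by $\Pm_k$.
\end{definition}

Thus a prominent point would still have the best score if it were moved across a box of volume $\eps$. When $k=1$ every supported point is crowded. When $k>J$, none is crowded on the event $G$.

\begin{proposition}\label{prop:move}
For a $\kappa$-regular density and any family $\U$ of scores,
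\[
\E|\Ls_k(\U)|\lesssim1+\E|\Cr_k|+\E|\Pm_k|.
\]
\end{proposition}
\begin{proof}
Write $M=\E|\Ls_k(\U)|$ and $S=\X_{n-1}$. Take a supported point that is not crowded, and one of its tails. The largest step size in that tail lies in $(t,2t]$ for some $t\in\{\delta,2\delta,4\delta,\dots\}$ with $t<n^2$. There are at most $J$ such values of $t$. The point therefore has at least one of the following types.
\begin{itemize}
\item Type I$(t)$: it has a tail whose last step has size at most $t/\Gamma$, while an earlier step has size greater than $t$.
\item Type II$(t)$: it has a tail whose last step has size in $(t/\Gamma,2t]$.
\end{itemize}
Let $N_1(t)$ and $N_2(t)$ be the expected numbers of supported points of these types. By symmetry, each equals $n$ times the probability that $X_n$ is such a point.

\emph{Type I.} Let $A_t$ be the set of $y\in\F_{k-1}(S)$ with the following two properties. First, $u(y)<m_k(u;S)$ for some $u\in\U$. Second, some longest chain in $S$ with top $y$ has a step of size greater than $t$ among its last $J-1$ steps. This set depends only on $S$.

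Suppose that $X_n$ has type I$(t)$ and minimizes $u$ over $\F_k$. Let $y$ be the preceding point of its tail. Deleting $X_n$ does not change the depths below it, and
\[
u(y)<u(X_n)=m_k(u;\X_n)\le m_k(u;S).
\]
Hence $y\in A_t$ and $v(y,X_n)\le t/\Gamma$. Conditioning on $S$ and using \eqref{eq:hyperbola} gives
\begin{equation}\label{eq:I1}
N_1(t)\le(Ht/\Gamma)\,\E|A_t|.
\end{equation}

We now bound $\E|A_t|$ by placing $X_n$ elsewhere. Condition on $S$ and take $y\in A_t$, together with its score $u$ and its step of size greater than $t$. By \eqref{eq:room}, $X_n$ falls inside the box of that step with probability at least $\kappa t/n$. Suppose that it does. By Lemma \ref{lem:insert}, $y$ now has depth $k$, while $X_n$ is a neighbor of $y$ with depth greater than $k-J$. Let $x'$ minimize $u$ over $\F_k$. Then $x'\in\Ls_k(\U)$ and
\[
u(x')\le u(y)<m_k(u;S).
\]
So every $k$-chain with top $x'$ contains $X_n$, and contains it among its last $J$ points.

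Call a sample point \emph{pivotal} if, for some supported point $x'$, it is among the last $J$ points of every $k$-chain with top $x'$. There are at most $J|\Ls_k(\U)|$ pivotal points. Count the ordered pairs made of a pivotal point and one of its neighbors. By symmetry and the previous paragraph, the expected number of pairs is at least $\kappa t\,\E|A_t|$. There are at most $JR|\Ls_k(\U)|$ pairs on $G$, and never more than $n^2$. Therefore
\[
\kappa t\,\E|A_t|\le JRM+1.
\]
Combining this with \eqref{eq:I1} and the definition of $\Gamma$ yields
\begin{equation}\label{eq:I2}
\sum_tN_1(t)\le\frac{JH}{\kappa\Gamma}(JRM+1)\le\frac M2+1.
\end{equation}

\emph{Type II.} Let $A'_t$ be the set of $y\in\F_{k-1}(S)$ for which there are $x\in\Omega$ and $u\in\U$ with
\[
y<x,\qquad v(y,x)>t/\Gamma,\qquad u(x)\le m_k(u;S).
\]
If $X_n$ has type II$(t)$, then the preceding point $y$ of its tail lies in $A'_t$, and $v(y,X_n)\le2t$. As before,
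\begin{equation}\label{eq:II1}
N_2(t)\le2Ht\,\E|A'_t|.
\end{equation}

Condition on $S$ and take $y\in A'_t$, with its $x$ and $u$. Let $B\subset[y,x]$ be given by Definition \ref{def:regular}, and let $B^-$ be the lower of its two diagonal sub-boxes. Then $n\mu(B^-)\ge2^{-d}\kappa t/\Gamma$. Since $f\le1/\kappa$, we also have $\vol B\ge\kappa^2t/(\Gamma n)\ge2^d\eps$.

Suppose that $X_n$ falls inside $B^-$. It lies above $y$. No point of $\F_k(S)$ lies below it, because such a point would have a smaller score than $x$. So $X_n\in\F_k$, and $y$ is one of its neighbors. The box $[X_n,x]$ contains the upper diagonal sub-box of $B$, so $X_n$ is prominent with witness $(x,u)$. Counting pairs made of a prominent point and one of its neighbors gives
\[
2^{-d}\kappa(t/\Gamma)\,\E|A'_t|\le R\,\E|\Pm_k|+1.
\]
By \eqref{eq:II1}, $\sum_tN_2(t)\lesssim1+\E|\Pm_k|$.

Finally, $M\le\E|\Cr_k|+\sum_tN_1(t)+\sum_tN_2(t)$. Since $M\le n$ is finite, the term $M/2$ in \eqref{eq:I2} can be moved to the left side.
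\end{proof}

\subsection{Counting prominent points}

Let $z_1,\dots,z_m$ be the prominent points, with witnesses $(x_i,u_i)$. Deleting $z_i$ does not change the depth of any other point of $\F_k$. Hence, for all $i\ne j$,
\begin{equation}\label{eq:system}
z_i<x_i,\qquad\vol[z_i,x_i]\ge\eps,\qquad u_i(z_j)\ge u_i(x_i).
\end{equation}
The next two lemmas are deterministic. They bound the size of any such system.

\begin{lemma}\label{lem:linear}
Let $a\in(0,1]^d$ and $z_1,\dots,z_m\in[0,1]^d$. Suppose that there are nonzero vectors $w_i\in[0,\infty)^d$ with
\[
w_i\cdot(z_j-z_i)\ge w_i\cdot a\qquad\text{for all }j\ne i.
\]
Then $m\le C\log(2/a_d)\,(a_1\cdots a_{d-1})^{-1/2}$.
\end{lemma}
\begin{proof}
Normalize so that $w_i\cdot a=1$. Add $1/2$ to the last coordinate $w_{id}$, and then multiply $w_i$ by a number in $[1,2)$ that makes $w_{id}$ a power of two. Now $w_i\cdot(z_j-z_i)\ge1/2$, and $w_{il}\le2/a_l$ for $l<d$. Also $1/2\le w_{id}\le3/a_d$, so $w_{id}$ takes at most $C\log(2/a_d)$ values. Keep only the indices with one given value. Adding the inequalities for $(i,j)$ and $(j,i)$ gives
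\[
\sum_{l<d}(w_{il}-w_{jl})(z_{jl}-z_{il})\ge1.
\]
Define $\zeta_i\in\R^{d-1}$ by $\zeta_{il}=\sqrt{a_l}\,w_{il}-z_{il}/\sqrt{a_l}$. Since $(s+t)^2\ge4st$, we obtain $|\zeta_i-\zeta_j|\ge2$. The open unit balls about the $\zeta_i$ are thus disjoint. They lie in a box with sides $5/\sqrt{a_l}$, and comparing volumes proves the claim.
\end{proof}

\begin{lemma}\label{lem:power}
Let $p\ge1$ and $0<\eps\le1$. Suppose that \eqref{eq:system} holds in $[0,1]^d$, with $u_i\in\W_p$ and $\vol[0,x_i]\le V$ for all $i$. Then
\[
m\le C\,p^{\frac{d-1}2}\,(V/\eps)^{\frac{d-1}{2d}}\log^{2d}(2/\eps).
\]
\end{lemma}
\begin{proof}
Replace each $z_i$ by $(z_i+x_i)/2$. This preserves the inequalities $u_i(z_j)\ge u_i(x_i)$, and now $z_{il}\ge\eps/2$. Since $\log(x_{il}/z_{il})\ge1-z_{il}/x_{il}$, these $d$ logarithms lie in $[\eps/2,1]$ and have product at least $2^{-d}\eps/V$.

Round each logarithm down to a power of two. At the cost of a factor $C\log^d(2/\eps)$, we may assume that the rounded values $b_1,\dots,b_d$ do not depend on $i$. Relabel the coordinates so that $b_d$ is the smallest. Then
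\begin{equation}\label{eq:b}
b_1\cdots b_{d-1}\ge(4^{-d}\eps/V)^{\frac{d-1}d}.
\end{equation}

Cut the range $[\log(\eps/2),0]$ of $\log z_l$ into $n_l=\lceil\log(2/\eps)/\lambda_l\rceil$ intervals of length at most $\lambda_l=\max\{b_l,1/p\}$. This gives a grid of cells, and $n_d$ is the largest of the $n_l$. We cannot have $z_j\leqq z_i$ for $j\ne i$. So each line of cells in the direction $(1,\dots,1)$ contains at most one occupied cell, and at most $d\,n_1\cdots n_{d-1}$ cells are occupied.

Consider one cell, and let $g$ be its upper corner in the original coordinates. For $z_i$ in this cell put $Z_{il}=(z_{il}/g_l)^p\in[e^{-p\lambda_l},1]$. Then
\[
(x_{il}/g_l)^p-Z_{il}\ge e^{-p\lambda_l}(e^{pb_l}-1)\ge a_l,
\]
where $a_l=\min\{pb_l,1\}/e$. The scores are linear in the new coordinates, so Lemma \ref{lem:linear} applies to the $Z_i$. The cell therefore holds at most $C\log(2/\eps)\prod_{l<d}a_l^{-1/2}$ points.

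Whether $b_l\le1/p$ or $b_l>1/p$, we have $\lambda_l^{-1}a_l^{-1/2}\le(ep/b_l)^{1/2}$. Multiplying by the number of occupied cells and using \eqref{eq:b} completes the proof.
\end{proof}

\subsection{The number of supported points}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $f$ be a $\kappa$-regular density on $[0,1]^d$, where $d\ge2$. There is a constant $C$, depending only on $d$, such that for all $n\ge3$ and $k\ge1$,
\[
\E|\Ls_k|\le(\kappa^{-1}\log n)^C\,n^{\frac{(d-1)k}{2dk-d+1}}.
\]
In particular, $\E|\Ls_k|\lesssim n^{\frac{d-1}{2d}}$ for all $k\ge\log n$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:power} with $p=V=1$, together with \eqref{eq:balance}, gives $|\Pm_k|\lesssim n^{\alpha_k}$. By Proposition \ref{prop:move}, it remains to show that $\E|\Cr_k|\lesssim n^{\alpha_k}$. If $k>J$, then $\Cr_k$ is empty on $G$, so $\E|\Cr_k|\le1$.

Suppose that $k\le J$. For each crowded point choose a tail whose steps have size at most $\delta$. It is a $k$-chain, and each of its lower points is a neighbor of its top. On $G$, each sample point therefore lies in at most $R+1$ of the chosen tails. A greedy selection gives at least $|\Cr_k|/(J(R+1))$ pairwise disjoint tails. Each of their tops minimizes a nonzero linear function over all the tops. The sample is almost surely in general position, so the tops are in convex position.

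We bound the probability that $\X_n$ contains $m$ disjoint $k$-chains, with all steps of size at most $\delta$, whose tops are in convex position. Integrate out the points of each chain, starting with the lowest. By \eqref{eq:hyperbola}, each point other than the top contributes a factor of at most $H\delta\le\delta_k$. Each top has density at most $1/\kappa$. With $\nu=n\delta_k^{k-1}/\kappa$, the bound \eqref{eq:barany} shows that the probability is at most
\[
\frac{\nu^m\pi_m}{m!}\le\Big(eC_0\,\nu\,m^{-\frac{d+1}{d-1}}\Big)^m.
\]
This is at most $1/n$ when
\[
m=\Big\lceil(2eC_0\nu)^{\frac{d-1}{d+1}}+\log_2n\Big\rceil,
\]
and $m\lesssim n^{\alpha_k}$ by \eqref{eq:balance}. Hence $\E|\Cr_k|\le J(R+1)m+2\lesssim n^{\alpha_k}$.

If $k\ge\log n$, then $\delta_k\ge1/e$, and the last assertion follows from \eqref{eq:balance}.
\end{proof}

The explicit dependence on $\kappa$ lets us treat some unbounded distributions. Consider a fixed finite mixture of nondegenerate Gaussians on $\R^d$. With probability at least $1-1/n$, the whole sample lies in a cube of side $O(\sqrt{\log n})$, on which the gradient of the log-density is $O(\sqrt{\log n})$. Condition on this event and rescale the cube to $[0,1]^d$. Rescaling preserves fronts and supported points, and Proposition \ref{prop:examples}(ii) applies with $K=O(\log n)$. Thus $\E|\Ls_k|\le n^{\alpha_k}(\log n)^{O(1)}$ for such mixtures too.

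\subsection{Sharpness of the exponents}

\begin{theorem}\label{thm:sharp}
Let $f$ be uniform on the ball inscribed in $[0,1]^d$. For $n$ sufficiently large and $1\le k\le n^{1/(2d)}$,
\begin{gather*}
\E|\Ls_k|\ge c\,(k\log n)^{1-d}\,n^{\alpha_k},\\
c\,(k\log n)^{1-d}\,n^{\frac{d-1}d}\le\E|\F_k|\le C\,(k\log n)\,n^{\frac{d-1}d}.
\end{gather*}
Consequently $\E|\Ls_k|=n^{\alpha_k+o(1)}$ whenever $k=n^{o(1)}$. If in addition $k\to\infty$, then $\E|\Ls_k|=(\E|\F_k|)^{1/2+o(1)}$.
\end{theorem}
\begin{proof}
Let $o$ be the center of the ball $\Omega$, on which $f\ge1$. Let $W$ be the set of unit vectors whose coordinates are all at least $1/(2\sqrt d)$.

Put $r=2k(\log n)(\delta_k/n)^{1/d}$, which tends to zero. For $w\in W$ consider the cap
\[
\{x\in\Omega:\ w\cdot(x-o)\le-\tfrac12+2\sqrt d\,r\}.
\]
It has diameter $O(\sqrt r)$, and it contains a cylinder of height $\sqrt d\,r$ and radius $c\sqrt r$. We can thus find at least $cr^{-(d-1)/2}$ disjoint caps, each containing at least $cr^{-(d-1)/2}$ disjoint axis-parallel cubes of side $r$. By \eqref{eq:balance},
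\[
r^{-\frac{d-1}2}=(2k\log n)^{-\frac{d-1}2}n^{\alpha_k}.
\]
If a cap contains a $k$-chain, then it contains the minimizer of $w\cdot x$ over $\F_k$, which is supported.

Containing a $k$-chain is an increasing event. To bound its probability from below we may therefore replace $\X_n$ by a Poisson process of intensity $nf/2$, with an additive error of $e^{-cn}$. The mean number of its points in each of the $k$ diagonal sub-boxes of a cube is at least $2\delta_k\log n$. By concavity of $1-e^{-t}$, each sub-box is occupied with probability at least $\delta_k(1-n^{-2})$. The cubes therefore contain $k$-chains independently, each with probability at least $\delta_k^k/2=n^{-\alpha_k}/2$. So each cap contains a $k$-chain with probability at least $c(k\log n)^{-(d-1)/2}$. Summing over the caps proves the first inequality.

For the size of the front, take instead $r=2k(\log n)n^{-1/d}$. By considering diagonal sub-boxes, we see that a given cube of side $r$ in $\Omega$ contains a $k$-chain of $\X_{n-1}$ with probability at least $1-n^{-2}$. A point at distance greater than $\sqrt d\,r$ from the sphere is the upper corner of such a cube. Hence $\E|\F_k|\le Cnr+1$.

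Conversely, let $b=o-w/2$ with $w\in W$, and let $b'=b+(r,\dots,r)$. For small $r$ the cube $[b,b']$ lies in $\Omega$. If it contains a $k$-chain, then some $y\in\F_k$ satisfies $y\leqq b'$. Since also $w\cdot(y-b)\ge0$, we have $|y-b|\le Cr$. Choosing $cr^{-(d-1)}$ such points $b$, pairwise more than $2Cr$ apart, gives the lower bound on $\E|\F_k|$.

The last two assertions follow from Theorem \ref{thm:main} and Proposition \ref{prop:examples}(i).
\end{proof}

\section{Multiple-query retrieval}\label{sec:retrieval}

In the model of \cite{hsiao2015}, the point $X_i$ lists the dissimilarities between the $i$th image and $d$ queries. One might hope to improve scalarization by accepting points that are nearly optimal, or by using a nonlinear score. We examine both possibilities.

\subsection{Order of retrieval}

Let $\A(n,k,r)$ be the set of points of $\F_k(\X_n)$ that some weighted sum ranks strictly ahead of every point of $\F_{k+r}(\X_n)$. Every other point of $\F_k(\X_n)$ is tied or beaten, for every choice of weights, by a point $r$ fronts deeper.

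\begin{corollary}\label{cor:order}
If $f$ is $\kappa$-regular, $k\ge10\log n$ and $1\le r\le\log n$, then
\[
\E|\A(n,k,r)|\le\Lambda^{Cr}\,n^{\frac{d-1}{2d}}.
\]
\end{corollary}
\begin{proof}
We first show that, for $k\ge J$ and $1\le r\le J$,
\begin{multline}\label{eq:recursion}
\E|\A(n-1,k,r)|\\
\lesssim1+\E|\A(n,k+1,r-1)|+\E|\Ls_{k+r}|.
\end{multline}
Condition on $S=\X_{n-1}$. We may assume that $S$ has property (b) of Lemma \ref{lem:typical}, since the remaining samples contribute at most one to the left side. Let $y\in\A(n-1,k,r)$, with score $u$. With probability at least $\kappa/(2Hn)$, the point $X_n$ falls inside the box of one of the last $J-1$ steps of a longest chain to $y$. By Lemma \ref{lem:insert}, $y$ then has depth $k+1$ and is a neighbor of $X_n$.

There are two cases. Either $y\in\A(n,k+1,r-1)$, or
\[
m_{k+r}(u;\X_n)\le u(y)<m_{k+r}(u;S).
\]
In the second case $X_n$ is among the last $J+r$ points of every $(k+r)$-chain to the minimizer of $u$ over $\F_{k+r}$. On $G$, the number of ordered pairs of neighbors of these two kinds is at most
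\[
R\,|\A(n,k+1,r-1)|+(J+r)R\,|\Ls_{k+r}|.
\]
Counting pairs as in Proposition \ref{prop:move} proves \eqref{eq:recursion}.

Now apply \eqref{eq:recursion} with sample sizes $n+1,\dots,n+r$. For $n\ge9$, the assumption $k\ge10\log n$ gives $k\ge J$ at each of these sizes, and smaller $n$ are trivial. The set $\A(n+r,k+r,0)$ is empty, and Theorem \ref{thm:main} bounds the other terms.
\end{proof}

Thus a tolerance of any fixed number of fronts leaves the exponent in the bound unchanged.

\subsection{Smooth scores}

For $A\ge1$, let $\U_A$ be the family of all $u\in C^2([0,1]^d)$ with $1/A\le\partial_lu\le A$ for every $l$, and with Hessian of operator norm at most $A$. This family is infinite-dimensional, and its members can reach non-convex parts of a front. The same bound still holds.

\begin{theorem}\label{thm:smooth}
If $f$ is $\kappa$-regular and $k\ge10\log n$, then
\[
\E|\Ls_k(\U_A)|\lesssim A^{2d}\,n^{\frac{d-1}{2d}}.
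\]
\end{theorem}
\begin{proof}
Here $k>J$, so $\E|\Cr_k|\le1$ and $1/\eps\lesssim n$. By Proposition \ref{prop:move}, it suffices to bound the size of a system \eqref{eq:system} with $u_i\in\U_A$. Let $p=eA^2$, and cover $[0,1]^d$ by $CA^{2d}$ cubes of side $1/p$. Consider the points $z_i$ in one cube, with upper corner $g$.

For $j\ne i$, write $t=z_j-z_i$ and $\gamma=\nabla u_i(z_i)$. The inequality of arithmetic and geometric means gives $u_i(x_i)-u_i(z_i)\ge d\eps^{1/d}/A$. By Taylor's formula, and since $e^s\ge1+s+s^2/(2e)$ for $s\ge-1$,
\begin{align*}
\frac{d\eps^{1/d}}A&\le u_i(z_j)-u_i(z_i)\le\sum_l\gamma_l\Big(t_l+\frac{A^2t_l^2}2\Big)\\
&\le\sum_l\gamma_l\,\frac{e^{pt_l}-1}p=w_i\cdot(Z_j-Z_i).
\end{align*}
Here $Z_{il}=e^{p(z_{il}-g_l)}\in[1/e,1]$ and $w_{il}=\gamma_l/(pZ_{il})\le1/A$. So Lemma \ref{lem:linear} applies to the $Z_i$ with $a_l=\eps^{1/d}$. The cube therefore holds at most $C\eps^{-(d-1)/(2d)}\log(2/\eps)$ points.
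\end{proof}

\subsection{Densities on the cube}

We finish with a class that contains the densities of \cite[Theorem 1]{hsiao2015} and of the Scalarization Gap Theorem \cite{hsiao2016}. Shallow fronts are small for these densities, and the bound can be expressed in terms of the depth.

\begin{theorem}\label{thm:cube}
Suppose that $\sigma\le f\le1/\sigma$ on $[0,1]^d$, where $0<\sigma\le1/2$, and put $\kappa=\sigma^2$.

(i) For all $k\ge1$ and $p\ge1$,
\[
\E|\Ls_k(\W_p)|\lesssim(pk)^{\frac{d-1}2}.
\]

(ii) For linear scalarization, $\sum_{k\ge1}\E|\Ls_k|\lesssim n^{\frac{d+1}{2d}}$.

(iii) For $k\le n^{1/d}$ and $p\ge1$, the ratio
\[
\rho=\sum_{i\le k}\E|\Ls_i(\W_p)|\Big/\sum_{i\le k}\E|\F_i|
\]
satisfies
\[
1-\frac{d\log d}{\sigma^2}\cdot\frac kp\ \le\ \rho\ \lesssim\ \Big(\frac pk\Big)^{\frac{d-1}2}.
\]
\end{theorem}
\begin{proof}
The density is $\kappa$-regular, with $B=[x,y]$.

(i) We may assume that $k\le n$. Let
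\[
V=2^{d+2}(k+1)^d\,\frac{\log n}{\sigma n}.
\]
We claim that, with probability at least $1-1/n$, every $x\in[0,1]^d$ with $\vol[0,x]\ge V$ has a $(k+1)$-chain of sample points strictly below it. To see this, round the coordinates of $x$ down to powers of two. At most $J^d$ points $x'$ arise. Each of the $k+1$ diagonal sub-boxes of $[0,x']$ has mass at least $4(\log n)/n$, and a union bound proves the claim.

On this event, every point $y\in\F_k$ has $\vol[0,y]<V$. If $k\le J$, then \eqref{eq:hyperbola} at the origin gives $\E|\F_k|\le HnV/\sigma+1\lesssim1$, which suffices.

Suppose that $k>J$, so that $\E|\Cr_k|\le1$ and $V/\eps\lesssim k^d$. On the same event, every witness $(x,u)$ of a prominent point has $\vol[0,x]<V$. Otherwise a $k$-chain would remain below $x$ after that point is deleted. The result now follows from Lemma \ref{lem:power} and Proposition \ref{prop:move}.

(ii) The expected number of $k$-chains in a box $B$ is at most
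\begin{equation}\label{eq:chains}
\frac{(n\vol(B)/\sigma)^k}{(k!)^d}\le\Big(\frac{e^dn\vol B}{\sigma k^d}\Big)^k.
\end{equation}
So there are at most $\lceil2e(n/\sigma)^{1/d}\rceil$ fronts, except with probability $1/n$. Sum (i) over these depths.

(iii) Let $B$ be the cube with a corner at the origin and volume $\sigma k^d/(2e^dn)$. By \eqref{eq:chains}, with probability at least $1/2$ it contains no $k$-chain of $\X_{n-1}$. In that case $X_n$ has depth at most $k$ whenever it falls in $B$. Hence $\sum_{i\le k}\E|\F_i|\ge\sigma^2k^d/(4e^d)$, and the upper bound follows from (i).

For the lower bound, let $h(x)$ be the length of the longest chain of $\X_{n-1}$ below $x\in[0,\infty)^d$. Put $\phi=\max\{k-h,0\}$, which is non-increasing, and let $\tau=d^{1/p}$. Suppose that $x=X_n$ has depth at most $k$ and is not supported by $\W_p$. Then another point $y$ of its front satisfies $\sum_l(y_l/x_l)^p<d$, and so $y<\tau x$. Deleting $x$ does not change the depth of $y$. Hence $h(\tau x)\ge h(x)+1$, and $\phi(x)-\phi(\tau x)\ge1$.

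The expected number of unsupported points in the first $k$ fronts is therefore at most
\begin{multline*}
\frac n\sigma\,\E\int_{[0,1]^d}\big(\phi(x)-\phi(\tau x)\big)\,dx\\
\le\frac n\sigma(1-\tau^{-d})\,\E\int_{[0,1]^d}\phi
\le\frac{k\,d\log d}{\sigma^2p}\;n\,\E\mu\{h<k\}.
\end{multline*}
Since $n\,\E\mu\{h<k\}=\sum_{i\le k}\E|\F_i|$, the proof is complete.
\end{proof}

Part (ii) shows that, for these densities, almost the whole database is unsupported even when the fronts are macroscopically convex. Part (iii) determines, up to logarithmic factors, the power that a weighted norm needs in order to reach most of the first $k$ fronts. That power is of order $k$.

\section{Conclusions}

For i.i.d.\ samples from a regular density, we have shown that linear scalarization reaches at most $n^{\alpha_k}$ points of the $k$th Pareto front in expectation, up to logarithmic factors. The exponent is attained on a ball at every depth $n^{o(1)}$. Beyond logarithmic depth, the bound is the square root of the average size of a front, and it persists for uniformly smooth, uniformly increasing scores. When the two ranking methods are compared by the points they can reach, microscopic non-convexity is thus enough to separate them.

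Two questions remain open here. We have not tried to find the correct powers of the logarithm. Also, at depths that are a power of $n$, the fluctuations of longest chains should roughen the fronts and lower the count further. Our argument gives only an upper bound in that range.

\begin{thebibliography}{99}

\bibitem{hsiao2015}
K.-J. Hsiao, J.~Calder, and A.~O. Hero, ``Pareto-depth for multiple-query image retrieval,'' \emph{IEEE Trans. Image Process.}, vol.~24, no.~2, pp. 583--594, 2015; arXiv:1402.5176.

\bibitem{hsiao2012}
K.-J. Hsiao, K.~S. Xu, J.~Calder, and A.~O. Hero, ``Multi-criteria anomaly detection using Pareto depth analysis,'' in \emph{Advances in Neural Information Processing Systems}, vol.~25, 2012.

\bibitem{hero2004}
A.~O. Hero and G.~Fleury, ``Pareto-optimal methods for gene ranking,'' \emph{J. VLSI Signal Process.}, vol.~38, no.~3, pp. 259--275, 2004.

\bibitem{ehrgott2005}
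M.~Ehrgott, \emph{Multicriteria Optimization}, 2nd~ed. Springer, 2005.

\bibitem{hsiao2016}
K.-J. Hsiao, K.~S. Xu, J.~Calder, and A.~O. Hero, ``Multi-criteria similarity-based anomaly detection using Pareto depth analysis,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol.~27, no.~6, pp. 1307--1321, 2016; arXiv:1508.04887.

\bibitem{bollobas1988}
B.~Bollob\'as and P.~Winkler, ``The longest chain among random points in Euclidean space,'' \emph{Proc. Amer. Math. Soc.}, vol.~103, no.~2, pp. 347--353, 1988.

\bibitem{calder2014}
J.~Calder, S.~Esedo\=glu, and A.~O. Hero, ``A Hamilton--Jacobi equation for the continuum limit of non-dominated sorting,'' \emph{SIAM J. Math. Anal.}, vol.~46, no.~1, pp. 603--638, 2014.

\bibitem{cook2022}
B.~Cook and J.~Calder, ``Rates of convergence for the continuum limit of nondominated sorting,'' \emph{SIAM J. Math. Anal.}, vol.~54, no.~1, 2022; arXiv:2006.05953.

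\bibitem{li1996}
D.~Li, ``Convexification of a noninferior frontier,'' \emph{J. Optim. Theory Appl.}, vol.~88, pp. 177--196, 1996.

\bibitem{renyi1963}
A.~R\'enyi and R.~Sulanke, ``\"Uber die konvexe H\"ulle von $n$ zuf\"allig gew\"ahlten Punkten,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~2, pp. 75--84, 1963.

\bibitem{raynaud1970}
H.~Raynaud, ``Sur l'enveloppe convexe des nuages de points al\'eatoires dans $\R^n$. I,'' \emph{J. Appl. Probab.}, vol.~7, pp. 35--48, 1970.

\bibitem{barany2001}
I.~B\'ar\'any, ``A note on Sylvester's four-point problem,'' \emph{Studia Sci. Math. Hungar.}, vol.~38, pp. 73--77, 2001.

\bibitem{calder2020}
J.~Calder and C.~K. Smart, ``The limit shape of convex hull peeling,'' \emph{Duke Math. J.}, vol.~169, no.~11, 2020; arXiv:1805.08278.

\bibitem{guo2020}
Z.~Guo, Y.~Li, and S.~Pei, ``Expected size of random Tukey layers and convex layers,'' arXiv:2008.02258, 2020.

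\bibitem{efron1965}
B.~Efron, ``The convex hull of a random set of points,'' \emph{Biometrika}, vol.~52, pp. 331--343, 1965.

\bibitem{dudley1974}
R.~M. Dudley, ``Metric entropy of some classes of sets with differentiable boundaries,'' \emph{J. Approx. Theory}, vol.~10, pp. 227--236, 1974.

\bibitem{bronshteyn1975}
E.~M. Bronshteyn and L.~D. Ivanov, ``The approximation of convex sets by polyhedra,'' \emph{Siberian Math. J.}, vol.~16, pp. 852--853, 1975.

\bibitem{minty1962}
G.~J. Minty, ``Monotone (nonlinear) operators in Hilbert space,'' \emph{Duke Math. J.}, vol.~29, pp. 341--346, 1962.

\bibitem{beier2006}
R.~Beier and B.~V\"ocking, ``Typical properties of winners and losers in discrete optimization,'' \emph{SIAM J. Comput.}, vol.~35, no.~4, pp. 855--881, 2006.

\end{thebibliography}

\end{document}
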